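# The Exact Sample Complexity Exponent of Robust Neighbor Joining on Hidden Markov Models with Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples Neighbor Joining (NJ) and its robust version RNJ need to recover a Gaussian latent tree with $l$-dimensional nodes. Zhang and Tan (2021) state that $\psi=e^{2\rho_{\max}/l}$ samples suffice up to logarithmic factors, where $\rho_{\max}$ is the largest information distance. First, we prove a sharp threshold on the hidden Markov model (HMM). For clean data from an isotropic HMM it is $\psi^{1/3}$. In general it is given by a water-filling formula and can exceed $\psi$ by an exponential factor. Second, we show that the isotropic threshold remains $\psi^{1/3}$ with $o(\sqrt n/\log^3 n)$ corruptions among $n$ samples, and jumps to $\psi$ just above this level. Finally, we find the critical number of corruptions on every isotropic binary tree with bounded edge lengths, in the range from $\sqrt n$ to $n^{1-\varepsilon}$.

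## 1 Introduction

A latent tree can be reconstructed from the pairwise distances between its leaves, and NJ [2] is the standard algorithm for doing so. Each of its decisions uses all the estimated distances, including those too long to be measured from the available samples.

Atteson [3] proved that NJ is correct when every distance is estimated accurately, which takes a number of samples exponential in the diameter. Mihaescu, Levy and Pachter [4] weakened this condition, but still require every quartet to be resolved correctly. In the other direction, Lacey and Chang [5] studied Jukes–Cantor sequences on caterpillar trees and showed that, at polynomial sequence lengths, noise overwhelms the NJ criterion. Algorithms that ignore long distances need only logarithmically many samples on such trees [6, 7]. To our knowledge, the exponential rate of NJ on caterpillars has not been determined.

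Zhang and Tan [1] combined NJ with the truncated inner product of [8] to obtain RNJ. Using Atteson's condition, their Theorem 2 states that about $\psi$ samples suffice with $O(\sqrt n/\log n)$ corruptions per column. They leave open whether their analyses are tight for the algorithms concerned. We answer this question for RNJ.

Firstly, we determine the exponent on the HMM when corruptions are few or absent (Theorem 1). In the isotropic case, NJ needs only the cube root of the sample size required by Atteson's condition, and it fails at every smaller exponential rate. The failure comes from a bias in the NJ criterion, whose fluctuations vanish in our setting. For anisotropic models the formula contradicts [1, Theorem 2] as stated: the worst-case exponent is $2\rho_{\max}$ in every dimension.

Secondly, we show that the exponent is discontinuous in the number of corruptions (Theorem 2). The jump occurs at $\sqrt n/\log^3 n$. Hence the factor $\psi$ is tight on the isotropic HMM at the corruption level of [1], and can be replaced by its cube root at a polylogarithmically smaller level.

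Finally, we extend the lower bound under corruption to isotropic binary trees of any shape (Theorem 3).

**Notation** The singular values of an $l\times l$ matrix are $\sigma_1(H)\ge\dots\ge\sigma_l(H)$, and $\|H\|=\sigma_1(H)$. The dimension $l$ is fixed, and constants may depend on the fixed model parameters. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. In statements that hold w.h.p., the $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds.

## 2 Preliminaries and problem statement

### 2.1 Corruption model and information distances

We consider centered Gaussian latent trees whose observed nodes $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^l$ are the leaves and whose hidden nodes have degree three. Every node has covariance $I$. The covariance $\Sigma=(\Sigma_{ij})$ of the leaves is nonsingular. A *cherry* is a pair of leaves with a common neighbor.

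The information distance $d_{ij}=-\log|\det\Sigma_{ij}|$ is additive on the tree [1, Proposition 1]. All edge lengths are at least a constant $\rho_{\min}>0$, and $\rho_{\max}=\max d_{ij}$. The model is *isotropic* if the cross-covariance along each edge is a multiple of an orthogonal matrix. This includes all scalar models.

Let $S$ be the empirical second-moment matrix of $n$ clean i.i.d. samples. As in [1], an *admissible corruption* changes at most $n_1/2$ entries in each of the $pl$ data columns, and may depend on the data. For each pair of columns, RNJ forms the $n$ products, discards the $n_1$ largest in absolute value, and averages the rest. From the resulting matrix $\hat\Sigma$ it computes
$$\hat d_{ij}=-\log|\det\hat\Sigma_{ij}|+\tfrac12\log\det\hat\Sigma_{ii}+\tfrac12\log\det\hat\Sigma_{jj}$$
and runs NJ. For $n_1=0$ this is ordinary NJ. Throughout, we write
$$\eta=\frac{n_1\log n}{n}.$$

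**Definition 1.** RNJ *succeeds* if w.h.p. it returns the true tree under every admissible corruption. It *fails* if w.h.p. some admissible corruption makes it return a wrong tree, with all $\hat d_{ij}$ finite.

### 2.2 Neighbor Joining

NJ maintains clusters $U$ of leaves with probability weights $\pi_U$, starting from singletons. While there are $m\ge4$ clusters, it computes
$$D(U,V)=\sum_{i,j}\pi_U(i)\pi_V(j)\hat d_{ij},\qquad r(U)=\frac1{m-2}\sum_{V\ne U}D(U,V).$$
It joins a pair minimizing $Q(U,V)=D(U,V)-r(U)-r(V)$ and sets $\pi_{U\cup V}=(\pi_U+\pi_V)/2$. This is equivalent to the usual formulation [4, Corollary 5].

**Proposition 1** (Atteson [3]). If every input distance differs from a binary tree metric by less than half its shortest edge length, then NJ returns that tree.

The next bound is essentially the argument of [1], expressed through the smallest singular value.

**Proposition 2.** Let $\log p=O(\log n)$ and $n_1=o(n)$. W.h.p., for every admissible corruption,
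$$\max_{i,j}\|S_{ij}-\Sigma_{ij}\|=O\big(\sqrt{\log n/n}\big),\qquad \max_{i,j}\|\hat\Sigma_{ij}-S_{ij}\|=O(\eta).$$
In particular, RNJ succeeds if $\eta+\sqrt{\log n/n}=o\big(\min_{i,j}\sigma_l(\Sigma_{ij})\big)$.

### 2.3 The hidden Markov model

Fix invertible $l\times l$ matrices $A,B$ with $\|A\|,\|B\|<1$, and an integer $z\ge0$. With independent noises, consider the stationary chain and observations
$$\mathbf h_{t+1}=A\mathbf h_t+\mathcal N(0,I-AA^\top),\qquad \mathbf x_i=B\mathbf h_{t_i}+\mathcal N(0,I-BB^\top).$$
Here $t_i=i$ for $2\le i\le p-1$, while $t_1=2-z$ and $t_p=p-1+z$. The latent tree is a caterpillar with cherries $\{1,2\}$ and $\{p-1,p\}$. The HMM of [1] has $z=0$, and the usual HMM has $z=1$. Larger $z$ lengthens the two outermost edges.

Let $e^{-w_1}\ge\dots\ge e^{-w_l}$ be the moduli of the eigenvalues of $A$. Put $w=\sum_k w_k$, $b=-\log|\det B|$ and $t_{ij}=|t_i-t_j|$. For $i<j$,
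$$\Sigma_{ji}=BA^{t_{ij}}B^\top,\qquad d_{ij}=2b+wt_{ij},\qquad \rho_{\max}=wp+O(1).$$
Yamamoto's theorem [10] states that $\sigma_k(A^t)^{1/t}\to e^{-w_k}$. Therefore, uniformly in $i\ne j$,
$$-\log\sigma_k(\Sigma_{ij})=w_kt_{ij}+o(p).\tag{1}$$

In all statements about the HMM we take
$$n=e^{(2\mu+o(1))p}\quad\text{for a fixed }\mu>0.\tag{2}$$
The *threshold* is $e^{2\mu_0p}$ if RNJ succeeds for every $\mu>\mu_0$ and fails for every $\mu<\mu_0$.

## 3 Sample complexity with few corruptions

### 3.1 Saturation of the estimated distances

Long distances cannot be estimated reliably [6, 9]. Since NJ uses them anyway, we need to know the values their estimates take. Each singular value of $\Sigma_{ij}$ is visible until it falls below $n^{-1/2}$. By (1), this leads to the profile
$$\phi(x)=\sum_{k=1}^l\min\{w_kx,\mu\}.$$

**Definition 2.** A sequence of distance arrays $\hat d$ is *saturated* if there are $\varepsilon_0\in(0,1]$ and functions $F=F_p$ such that the following hold uniformly.

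- **(S1)** $\hat d_{ij}=d_{ij}+o(1)$ whenever $t_{ij}\le\varepsilon_0p$.
- **(S2)** $\hat d_{ij}=p\phi(t_{ij}/p)+o(p)$ for $i\neq j$, and $F(t)=p\phi(t/p)+o(p)$ for integers $0\le t\le2p$.
- **(S3)** $\sum_{j\in J\setminus\{i\}}\big(\hat d_{ij}-F(t_{ij})\big)=o(p)$ for every $i$ and every interval $J\subseteq\{1,\dots,p\}$.

Condition (S3) determines the averages $r(U)$ to within $o(1)$. This precision is needed because competing values of $Q$ differ only by constants.

**Proposition 3.** If $n_1=o(\sqrt n/\log^3n)$, then w.h.p. (S1)–(S3) hold for all admissible corruptions simultaneously.

### 3.2 Neighbor Joining on saturated distances

Put $\bar z=\max\{2,z\}$ and $\alpha=(\bar z-1)/(\bar z+1)$. Thus $\alpha=1/3$ for $z\le2$.

**Proposition 4.** Let $\hat d$ be saturated and $p$ large. Then NJ returns the true tree if $\phi(1)>\alpha w$. If $\phi(1)<\alpha w$, it makes a wrong join within a bounded number of steps.

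The constant $1/3$ arises as follows. Near an end of the chain, $r$ initially has slope $\lambda=\phi(1)$, whereas exact distances would give slope $w$. As the end cluster absorbs leaves, its center of mass settles two positions behind the next leaf. Up to a common shift, the correct join then scores $2(w-\lambda)$ and the best wrong join scores $w+\lambda$. These are equal at $\lambda=w/3$.

Propositions 3 and 4 together give our first theorem.

**Theorem 1.** Let $n_1=o(\sqrt n/\log^3n)$, possibly $n_1=0$. The threshold of RNJ on the HMM is $e^{2\mu^*p}$, where $\mu^*\in(0,w_l)$ is the unique solution of
$$\sum_{k=1}^l\min\{w_k,\mu^*\}=\alpha w.\tag{3}$$
For $\mu<\mu^*$, the output is wrong w.h.p. even if no entry is corrupted.

In the isotropic case $w_k=w/l$, so the threshold is $\psi^\alpha$. For $z\le 2$ this is $\psi^{1/3}$.

The success of NJ for $\mu^*<\mu<w_l$ is not explained by [3] or [4]. In this range $2\phi(1/2)>\phi(1)$. So for $j=\lfloor p/2\rfloor$, (S2) gives $\hat d_{1j}+\hat d_{j+1,p}>\hat d_{1p}+\hat d_{j,j+1}$, and this quartet is resolved wrongly.

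**Corollary 1.** For every $l$ and $\varepsilon>0$, there is an HMM on which NJ with clean data has threshold at least $e^{(2-\varepsilon)\rho_{\max}}$. Conversely, $e^{(2+\varepsilon)\rho_{\max}}$ clean samples suffice for all models of Section 2.1 as $\rho_{\max}\to\infty$.

The rate $e^{2\rho_{\max}/l}$ can already fail on the HMM of [1]. Take $l=4$, $z=0$ and
$$A=B=\operatorname{diag}(e^{-0.01},e^{-0.01},e^{-0.01},e^{-0.97}).$$
Then $w=1$ and $\mu^*=1/3-0.03$. The threshold exceeds $e^{0.6\rho_{\max}}$, whereas $\psi=e^{0.5\rho_{\max}}$.

The discrepancy comes from the inequality $\gamma_{\min}e^{\rho_{\max}/l}\ge\delta_{\min}^{1/l}$ stated after Assumption 5 in [1]. It bounds the smallest singular value from below by a geometric mean of singular values. It holds for isotropic models, but does not follow from the assumptions of [1].

## 4 Impossibility results with many corruptions

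Truncation limits the adversary's effect on each covariance entry to $O(\eta)$. This is still enough to make a nearly singular block as close to singular as the adversary wishes. The next proposition applies to all trees of Section 2.1.

**Proposition 5.** Let $\log p=O(\log n)$ and $n^{1/3}\le n_1\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $\mathcal P$ be a deterministic set of leaf pairs, each disjoint from some cherry, with $\max_{\mathcal P}\|\Sigma_{ij}\|=o(1/\log n)$. If $\min_{\mathcal P}\sigma_l(S_{ij})=o(\eta)$ w.h.p., then RNJ fails. Corrupting a single column suffices.

**Theorem 2.** Let $n_1=\omega(\sqrt n/\log^3n)$ and $n_1=n^{\beta+o(1)}$ with $1/2\le\beta<1$. The threshold of RNJ on the HMM is $e^{w_lp/(1-\beta)}$.

Since $\mu^*<w_l$, the exponent jumps at $n_1\asymp\sqrt n/\log^3n$ for every HMM of Section 2.3. One logarithm comes from the truncation level. The other two come from the adversary's choice among $\Theta(p^2)=\Theta(\log^2n)$ distant pairs. Table 1 compares the results.

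| Corruptions $n_1$ | Bound of [1] | Threshold (isotropic, $z\le2$) | Threshold (general) |
|---|---|---|---|
| $o(\sqrt n/\log^3n)$ | $\psi$ | $\psi^{1/3}$ | $e^{2\mu^*p}$ |
| $\omega(\sqrt n/\log^3n)$ and $O(\sqrt n/\log n)$ | $\psi$ | $\psi$ | $e^{2w_lp}$ |
| $n^\beta$ with $\frac12<\beta<1$ | $\psi^{1/(2-2\beta)}$ | $\psi^{1/(2-2\beta)}$ | $e^{w_lp/(1-\beta)}$ |

*Table 1: Sample complexity of RNJ on the HMM, up to factors $e^{o(p)}$. The last bound of [1] is read from the non-asymptotic statement in its appendix.*

**Theorem 3.** Consider isotropic binary latent trees with $p\ge5$, $\log p=O(\log n)$ and edge lengths bounded above by a constant. Let $n_1\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

1. If $n_1=\omega(\sqrt n/\log n)$ and $\psi\eta^2\to\infty$, then RNJ fails.
2. If $n_1\ge\sqrt n$ and $\psi\eta^2\to0$, then RNJ succeeds.

For $\sqrt n\le n_1\le n^{1-\varepsilon}$, the critical number of corruptions is therefore of order $n/(\sqrt\psi\log n)$, whatever the shape of the tree. In part 1, the condition $\psi\eta^2\to\infty$ holds automatically when $n\le\psi$. So just above the corruption level of [1], the factor $\psi$ is necessary on each of these trees.

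## 5 Conclusions and future works

We found the exact exponential rate of RNJ on the HMM. It shows that the bound of [1] can be improved to its cube root for isotropic models with few corruptions, is tight for them at the stated corruption level, and needs a larger exponent for general vector models.

Our lower bounds concern RNJ as defined in [1], and are not information-theoretic. We have not analyzed the critical cases $\mu=\mu^*$ and $n_1\asymp\sqrt n/\log^3n$. It would also be interesting to study variants that cap long distances, and discrete models, where negative empirical correlations are usually treated differently.

## A Proofs of results in Section 2

We use two matrix facts. By Weyl's inequality, if $\|E\|\le\sigma_l(H)/2$, then
$$\big|\log|\det(H+E)|-\log|\det H|\big|\le 2l\|E\|/\sigma_l(H).\tag{A.1}$$
Next, let $v_k$ be a unit vector orthogonal to all rows of $H$ other than row $k$. Then
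$$\sigma_l(H)\le\min_k\|Hv_k\|\le\sqrt l\,\sigma_l(H).\tag{A.2}$$
For the upper bound, take a unit vector $y$ with $\|y^\top H\|=\sigma_l(H)$ and an index $k$ with $|y_k|\ge l^{-1/2}$. Then $|y_k|\,\|Hv_k\|=|y^\top Hv_k|\le\sigma_l(H)$.

**Proof of Proposition 2.** The first bound follows from Bernstein's inequality and a union bound.

For the second, w.h.p. all clean products have absolute value at most $T=C\log n$. For any two columns, at least $n-n_1$ products are uncorrupted, so every retained product also has absolute value at most $T$. The retained sum arises from the clean sum by deleting $n_1$ terms and altering at most $n_1$ others. The two sums thus differ by at most $3n_1T$. After normalization, each entry of $\hat\Sigma-S$ has absolute value at most $4n_1T/(n-n_1)=O(\eta)$.

Under the last hypothesis, (A.1) gives $\max|\hat d_{ij}-d_{ij}|=o(1)$, and Proposition 1 applies. ∎

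## B Proofs of results in Section 3.1

Let $\Lambda(H)=\sum_k\log\max\{1,\sigma_k(H)\}$. This function is $l$-Lipschitz in operator norm. Part (i) of the next lemma is standard [13].

**Lemma 6.** Fix $\nu>0$. Let $K=H+\nu Z$, where $H$ is deterministic and $Z$ has i.i.d. standard normal entries. The following hold with constants independent of $H$.

- (i) $\mathbb P(\sigma_l(K)\le s)\le Cs$ for $s>0$.
- (ii) If $\sigma_l(H)\le s_0$, then $\mathbb P(\sigma_l(K)\le s)\ge c(s_0)s$ for $0<s\le1$, where $c(s_0)>0$.
- (iii) Each moment of $\log|\det K|-\Lambda(H)$ is bounded, and $g(H)=\mathbb E\log|\det K|$ is Lipschitz.

*Proof.* Condition on all rows of $K$ except row $k$, and choose $v_k$ as in (A.2). Then $\|Kv_k\|$ is the absolute value of a normal variable of variance $\nu^2$. A union bound over $k$ gives (i).

For (ii), multiply on the left by an orthogonal matrix so that the last row of $H$ has norm at most $s_0$. The normal variable for $k=l$ then has mean in $[-s_0,s_0]$, so its density is bounded below on $[-1,1]$.

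For (iii), we have
$$\big|\log|\det K|-\Lambda(H)\big|\le l\nu\|Z\|+l\log\max\{1,1/\sigma_l(K)\},$$
and (i) bounds the moments of the right side. Differentiating the Gaussian density and using $\mathbb EZ=0$ gives
$$\nabla g(H)=\nu^{-1}\mathbb E\big[Z\,(\log|\det K|-\Lambda(H))\big].$$
This is bounded by Cauchy–Schwarz. ∎

**Proof of Proposition 3.**

*Step 1: Gaussian approximation.* We use [11, Theorem 4]; see also [12]. Let $X$ be an $n\times N$ standard Gaussian matrix. Let $M$ be symmetric with independent centered normal entries, of variance 1 above the diagonal and 2 on it. If $n/N^3\to\infty$, then the total variation distance between $X^\top X$ and $nI+\sqrt nM$ tends to zero.

By (2), this applies with $N=pl$. To prove that a property of $S$ holds w.h.p., we may therefore assume
$$S=\Sigma+n^{-1/2}W,\qquad W=\Sigma^{1/2}M\Sigma^{1/2}.$$

Put $\nu=1-\|B\|^2$. The independent observation noises give $\Sigma\succeq\nu I$, and $\|\Sigma_{ij}\|\le\|A\|^{t_{ij}}$ gives $\Sigma\preceq CI$. For symmetric $H$,
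$$\operatorname{Var}\operatorname{tr}(HW)=2\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2 .$$
Hence the vector of above-diagonal entries of $W$ has covariance between $\nu^2I$ and $C^2I$. We can thus write
$$\sqrt nS_{ij}=\sqrt n\Sigma_{ij}+Y_{ij}+\nu Z_{ij}\qquad(i<j).\tag{B.1}$$
The $Z_{ij}$ are independent standard Gaussian matrices. The array $Y$ is centered Gaussian, is independent of them, and has covariance at most $C^2I$.

Let $e_{ij}=-\log|\det S_{ij}|$. For scalar indices, $\operatorname{Cov}(W_{ab},W_{cd})=\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}$. So the law of $e_{ij}$ depends only on the covariance of $(\mathbf x_i,\mathbf x_j)$, and hence only on $t_{ij}$. Define $F(t_{ij})=\mathbb Ee_{ij}$ in this Gaussian model. For all other $t$, set $F(t)=p\phi(t/p)$.

*Step 2: the array $e$ is saturated.* Take $\varepsilon_0=\min\{1,\mu/(2w_l)\}$. If $t_{ij}\le\varepsilon_0p$, then (1) gives $\sigma_l(\Sigma_{ij})\ge e^{-\mu p/2-o(p)}$. Proposition 2 gives $\|S_{ij}-\Sigma_{ij}\|\le e^{-\mu p+o(p)}$. Now (A.1) proves (S1).

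By Lemma 6(iii), applied conditionally on $Y$, and the Lipschitz property of $\Lambda$,
$$e_{ij}=\tfrac l2\log n-\Lambda(\sqrt n\Sigma_{ij})+\xi_{ij}=\sum_k\min\{\tfrac12\log n,-\log\sigma_k(\Sigma_{ij})\}+\xi_{ij},$$
where each moment of $\xi_{ij}$ is bounded uniformly. Thus $\mathbb E\xi_{ij}=O(1)$, and $\max|\xi_{ij}|\le\sqrt p$ w.h.p. Together with (1), this proves (S2).

For (S3), fix $i$ and $J$, and split the sum as
$$\sum_j\big(e_{ij}-\mathbb E[e_{ij}\mid Y]\big)+\sum_j\big(\mathbb E[e_{ij}\mid Y]-\mathbb Ee_{ij}\big).$$
Given $Y$, the first sum has independent centered terms with bounded moments. Its 16th moment is $O(p^8)$, so its absolute value exceeds $p^{3/4}$ with probability $O(p^{-4})$. By Lemma 6(iii), the second sum is a centered $O(\sqrt p)$-Lipschitz function of $Y$. By Gaussian concentration, its absolute value exceeds $p^{3/4}$ with probability $e^{-\Omega(\sqrt p)}$. A union bound over at most $p^3$ choices of $(i,J)$ proves (S3).

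*Step 3: corruptions.* Since $p\asymp\log n$, the hypothesis says that $\delta=\eta\sqrt n\,p^2\to0$. By Lemma 6(i) and a union bound,
$$\min_{i\ne j}\sigma_l(S_{ij})>\sqrt\delta\,n^{-1/2}p^{-2}$$
with probability $1-O(\sqrt\delta)$. On this event $\eta/\sigma_l(S_{ij})\le\sqrt\delta$. By Proposition 2, the blocks $\hat\Sigma_{ii}$ equal $I+o(1)$. Proposition 2 and (A.1) therefore give $\max|\hat d_{ij}-e_{ij}|=o(1)$ for all admissible corruptions. Such a perturbation preserves (S1)–(S3). ∎

## C Proofs of results in Section 3.2

**Proof of Proposition 4.** The nontrivial splits of the true tree separate a prefix of $\{1,\dots,p\}$ from a suffix. Until the first error, the clusters are therefore
$$L=\{1,\dots,a\},\quad\{a+1\},\dots,\{a'-1\},\quad R=\{a',\dots,p\},$$
with $m=a'-a+1$. Call the joins $(L,a+1)$ and $(a'-1,R)$ *legal*. The output is correct exactly when every join is legal. All estimates below are uniform in $a$ and $a'$.

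*Step 1: cluster distances.* The weights satisfy $\pi_L(i)\le2^{i-a}$. Define the lag
$$z_L=\sum_i\pi_L(i)(a+1-t_i).$$
It starts at $z$, and a legal join of $L$ replaces it by $z_L/2+1$. Hence
$$z_L=2+(z-2)2^{1-|L|}\in[0,\bar z].\tag{C.1}$$
The same statements hold for $R$ by reflection.

Let $D^0$ be defined as $D$, using $d$ in place of $\hat d$. It is a caterpillar metric on the $m$ clusters, with internal edges $w$ and pendant edges at least $b$. In particular,
$$D^0(L,j)=2b+w(z_L+j-a-1).$$

Assign position $a$ to $L$, position $a'$ to $R$, and position $j$ to $\{j\}$. For two clusters whose positions differ by $\Delta$,
$$D=p\phi(\Delta/p)+o(p),\qquad\text{and}\qquad D=D^0+o(1)\ \text{ if }\Delta\le\varepsilon_0p/2.\tag{C.2}$$
The first estimate follows from (S2), the Lipschitz property of $\phi$, and the geometric decay of the weights. For the second, leaf pairs not covered by (S1) have total weight $2^{-\Omega(p)}$ and errors $O(p)$.

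Once $m\le\varepsilon_0p/2$, (C.2) and Proposition 1 show that the rest of the run is correct. So assume $x=m/p>\varepsilon_0/2$, and put $\lambda=\phi(x)/x$. Since $\phi(x)/x$ is nonincreasing,
$$\phi(1)\le\lambda\le w.$$

*Step 2: the averages $r$.* Define
$$u(y)=\frac1{m-2}\sum_{j=a}^{a'}F(|y-j|).$$
For every cluster $U$,
$$r(U)=\sum_i\pi_U(i)\,u(t_i)+o(1).\tag{C.3}$$
To see this, multiply by $m-2$ and compare terms up to $o(p)$. Condition (S3) matches the distances to the interior singletons with the terms $a<j<a'$. Conditions (S2) and (C.2) match the distances to $L$ and $R$ with the terms $j=a$ and $j=a'$. The term at the position of $U$ itself contributes $o(p)$ by (S2).

The function $u$ is symmetric about $(a+a')/2$. Its increments telescope:
$$u(y)-u(y+1)=\frac{F(|a'-y|)-F(|y+1-a|)}{m-2}=\frac{\phi(|a'-y|/p)-\phi(|y-a|/p)}{x}+o(1).\tag{C.4}$$
These increments are bounded, and equal $\lambda+o(1)$ when $|y-a|\le\sqrt p$. Put $u^*=u(a+1)=u(a'-1)$. By (C.3) and the decay of the weights,
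$$r(L)=u^*+\lambda z_L+o(1),\qquad r(R)=u^*+\lambda z_R+o(1).\tag{C.5}$$

We also claim that
$$u(y)\le u(a+2)=u^*-\lambda+o(1)\qquad\text{for }a+2\le y\le a'-2.\tag{C.6}$$
By symmetry, it suffices to consider $y\le(a+a')/2$. Choose a fixed $\varepsilon_1\in(0,\varepsilon_0/8)$ with $\phi(\varepsilon_1)\le\phi(\varepsilon_0/4)/2$. On $[a,a+\varepsilon_1p]$, the main term of (C.4) is at least $\phi(\varepsilon_0/4)/2>0$. So $u$ decreases throughout this interval, by $\Omega(p)$ in total. From there to the midpoint the main term is nonnegative, so $u$ can rise by only $o(p)$. This proves (C.6).

*Step 3: comparison of joins.* Put $q=Q+2u^*-2b$. By (C.2), (C.3) and (C.5), the legal joins have scores
$$q(L,a+1)=(w-\lambda)z_L+o(1),\qquad q(a'-1,R)=(w-\lambda)z_R+o(1).\tag{C.7}$$
By (C.2), every cluster distance is either $D^0+o(1)$ or $\Omega(p)$. The illegal joins are of three kinds.

- One cluster is $L$ or $\{a+1\}$, and the other is $\{a'-1\}$ or $R$. Then $D=\Omega(p)$ and both averages are $u^*+O(1)$, so $q=\Omega(p)$.
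- Both are interior singletons, and at least one lies in $[a+2,a'-2]$. Then $D\ge2b+w-o(1)$, and (C.6) gives $q\ge w+\lambda-o(1)$.
- One is $L$ and the other lies in $[a+2,a'-2]$. Then $D\ge2b+w(z_L+1)-o(1)$, so $q\ge(w-\lambda)z_L+w+\lambda-o(1)$. The case of $R$ is symmetric.

The pair $(a+1,a+2)$ attains the second bound. Therefore
$$\min_{\text{illegal}}q=w+\lambda+o(1).\tag{C.8}$$

*Step 4: conclusion.* Suppose $\phi(1)>\alpha w$. Then
$$w+\lambda-(w-\lambda)\bar z=(\bar z+1)(\lambda-\alpha w)\ge(\bar z+1)(\phi(1)-\alpha w)>0.$$
By (C.1), (C.7) and (C.8), every join is legal.

Suppose instead that $\phi(1)<\alpha w$, that is, $(w-\phi(1))\bar z>w+\phi(1)$. There is a fixed $k_0\ge1$ with
$$(w-\phi(1))\big(2+(z-2)2^{1-k_0}\big)>w+\phi(1).$$
Indeed, take $k_0=1$ if $z\ge2$, and $k_0$ large otherwise. While $|L|,|R|\le k_0$, we have $\lambda=\phi(1)+o(1)$. By (C.7) and (C.8), the legal join of an end cluster with exactly $k_0$ leaves is then never selected. An illegal join must occur within $2k_0-1$ steps. ∎

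**Proof of Corollary 1.** The left side of (3) is at most $w-w_l+\mu^*$. Hence $\mu^*\ge w_l-(1-\alpha)w$. Taking $z$ large and $w_l/w$ close to 1 proves the first claim.

For the second, all singular values of $\Sigma_{ij}$ are at most 1, so $\sigma_l(\Sigma_{ij})\ge e^{-\rho_{\max}}$. A binary tree has $\log p=O(\rho_{\max})$. Proposition 2 therefore applies. ∎

## D Proofs of results in Section 4

**Proof of Proposition 5.** Let $\hat\Sigma^0$ be the truncated estimate computed from the clean data.

*Step 1: truncation changes the blocks in $\mathcal P$ by $o(\eta)$.* Take one column of $\mathbf x_i$ and one of $\mathbf x_j$, where $(i,j)\in\mathcal P$. Their correlation is $\varrho=o(1/\log n)$. Condition on the absolute values of their entries, which determine the discarded samples. The signs of the products are then independent. A product of absolute value $y$ has mean sign $\tanh(\varrho y/(1-\varrho^2))$.

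Suppose all products are bounded by $T=C\log n$, as holds w.h.p. The sum $G$ of the discarded products has conditional mean at most $2n_1|\varrho|T^2$ in absolute value. By Hoeffding's inequality, it deviates from this mean by more than $T\sqrt{n_1}\log n$ with probability at most $2e^{-(\log n)^2/2}$. Thus w.h.p. $G=o(n_1\log n)$ for all these column pairs.

If $s$ is the corresponding entry of $S$, the entry of $\hat\Sigma^0-S$ equals $(n_1s-G)/(n-n_1)=o(\eta)$. So w.h.p. some $(i,j)\in\mathcal P$ has $\sigma_l(\hat\Sigma^0_{ij})=o(\eta)$. By (A.2), there are an index $k$ and a unit vector $v$ such that
$$\hat\Sigma^0_{ij}v=\gamma\,\mathbf e_k,\qquad\gamma=o(\eta),$$
where $\mathbf e_k$ is the $k$th coordinate vector.

*Step 2: the corruption.* Put $c_1=\varepsilon/8$. For large $n$ and pairs in $\mathcal P$, the covariance of $(\mathbf x_i,\mathbf x_j)$ lies between $I/2$ and $2I$. Chernoff and union bounds give two properties w.h.p., for all such pairs.

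- (a) For each column of $\mathbf x_i$ and each column of $\mathbf x_j$, more than $n_1$ products exceed $2c_1\log n$. Indeed, both coordinates exceed $\sqrt{2c_1\log n}$ with probability at least $n^{-4c_1-o(1)}$.
- (b) For every $k$ and every unit vector $v$, there are $\Omega(n)$ samples with $|[\mathbf x_i]_k|\le1$ and $\|\mathbf x_j-v\|\le1/2$. It suffices to check this with radius $1/4$ on a fixed $1/4$-net of the sphere.

Choose $\lfloor n_1/2\rfloor$ samples as in (b), and add $\tau$ to $[\mathbf x_i]_k$ in each. This corruption is admissible and affects only row $k$ of $\hat\Sigma_{ij}$. If $|\tau|\le c_1\log n$, the altered products in this block have absolute value below $2c_1\log n$, both before and after the change. By (a), the discarded samples for this block are unchanged.

Consequently $\hat\Sigma_{ij}$ is affine in $\tau$ on this range. The chosen samples have $\langle\mathbf x_j,v\rangle\ge1/2$, so
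$$\hat\Sigma_{ij}v=(\gamma+\theta\tau)\mathbf e_k,\qquad\theta\ge\frac{\lfloor n_1/2\rfloor}{2n}.$$
The block is singular at $\tau^*=-\gamma/\theta=o(\log n)$, which lies inside the range.

*Step 3: only one distance diverges.* There are finitely many pairs, so for almost-sure statements we may treat $(i,j)$ as fixed. The construction above then depends only on the data of $\mathbf x_i$ and $\mathbf x_j$.

Consider another leaf pair $\{i',j'\}$, labeled so that $j'\notin\{i,j\}$. Condition on all clean data except those of $\mathbf x_{j'}$, which then have a density. Prescribe any $n_1$ discarded samples for each entry of the block $(i',j')$. At $\tau=\tau^*$, the resulting determinant is a polynomial in the data of $\mathbf x_{j'}$.

This polynomial is not identically zero. To see this, take $l$ samples that are neither altered nor discarded. Their values of $\mathbf x_{i'}$ are almost surely linearly independent. Setting $\mathbf x_{j'}=\mathbf x_{i'}$ on these samples and $\mathbf x_{j'}=0$ elsewhere gives a nonsingular Gram matrix.

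Thus the determinant is almost surely nonzero for each of the finitely many prescriptions. The diagonal blocks equal $I+o(1)$ by Proposition 2. By continuity, $\hat d_{i'j'}$ stays bounded as $\tau\to\tau^*$.

The same polynomial argument on the clean data gives $\det\hat\Sigma^0_{ij}\ne0$ almost surely. Since only one row changes, $\det\hat\Sigma_{ij}$ is affine in $\tau$. Hence $\hat d_{ij}$ is finite for $\tau\ne\tau^*$ in the range, and tends to $+\infty$ as $\tau\to\tau^*$.

*Step 4: the output is wrong.* Fix the data and let $\tau\to\tau^*$. Suppose there are $m\ge4$ clusters, with $i\in U$, $j\in V$ and $U\ne V$. Then $D(U,V)\to\infty$, while all other cluster distances stay bounded. Up to bounded terms, the score of a join is

- $\frac{m-4}{m-2}D(U,V)$ for the pair $(U,V)$;
- $-\frac1{m-2}D(U,V)$ for a pair containing exactly one of $U$ and $V$;
- $0$ for any other pair.

For $\tau$ close to $\tau^*$, every step therefore attaches a singleton to $U$ or to $V$. All internal nodes of the output lie on the path from $i$ to $j$, so each of its cherries contains $i$ or $j$. The true tree has a cherry containing neither. ∎

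**Proof of Theorem 2.** Here $\eta=e^{-2\mu(1-\beta)p+o(p)}$, and $\sqrt{\log n/n}\le\eta e^{o(p)}$. If $2\mu(1-\beta)>w_l$, then RNJ succeeds by (1) and Proposition 2.

Suppose $2\mu(1-\beta)<w_l$. Choose $\varepsilon_2\in(0,1/4)$ with $(1-2\varepsilon_2)w_l>2\mu(1-\beta)$, and let
$$\mathcal P=\{(i,j):3\le i\le\varepsilon_2p,\ (1-\varepsilon_2)p\le j<p\}.$$
These $\Theta(p^2)$ pairs avoid the cherry $\{1,2\}$. They satisfy $\|\Sigma_{ij}\|\le e^{-\Omega(p)}$ and, by (1), $\sigma_l(\Sigma_{ij})\le\eta e^{-\Omega(p)}$. By Proposition 5, it remains to show that $\min_{\mathcal P}\sigma_l(S_{ij})=o(\eta)$ w.h.p. For $\beta>1/2$, this follows from Proposition 2.

For $\beta=1/2$, use the representation (B.1). For large $p$, all pairs in $\mathcal P$ have $\sigma_l(\sqrt n\Sigma_{ij})\le1$. Fix $s_0\ge2$. By Markov's inequality, with probability at least $1-C/s_0$, at least half of these pairs have $\|Y_{ij}\|\le s_0-1$. Given $Y$, the blocks are independent. So for fixed $s>0$ and large $p$, Lemma 6(ii) gives
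$$\mathbb P\Big(\min_{\mathcal P}\sigma_l(S_{ij})>\frac{s}{\sqrt n\,p^2}\Big)\le\frac C{s_0}+\exp\Big(-\frac{c(s_0)\,s\,|\mathcal P|}{2p^2}\Big)+o(1).$$
Taking first $s_0$ and then $s$ large shows that $\sqrt n\,p^2\min_{\mathcal P}\sigma_l(S_{ij})$ is bounded in probability. Since $\eta\sqrt n\,p^2\asymp n_1\log^3n/\sqrt n\to\infty$, the claim follows. ∎

**Proof of Theorem 3.** By isotropy, every singular value of $\Sigma_{ij}$ equals $e^{-d_{ij}/l}\ge\psi^{-1/2}$. Part 2 follows from Proposition 2, because $n_1\ge\sqrt n$ implies $\eta\ge\sqrt{\log n/n}$.

For part 1, choose a pair $(i,j)$ that avoids some cherry and has $d_{ij}=\rho_{\max}-O(1)$. If the tree has at least three cherries, any pair at distance $\rho_{\max}$ will do. Otherwise the tree is a caterpillar, and we take its third and last leaves. For this pair,
$$\|\Sigma_{ij}\|=O(\psi^{-1/2})=o(\eta)=o(1/\log n).$$
Also $\sqrt n\,\|S_{ij}-\Sigma_{ij}\|$ is bounded in probability, while $\sqrt n\,\eta\to\infty$. Hence $\sigma_l(S_{ij})=o(\eta)$ w.h.p., and Proposition 5 applies with $\mathcal P=\{(i,j)\}$. ∎
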